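\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,times}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Gradient-free optimization of additive models, one coordinate at a time}
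\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization, from $T$ noisy values, of an additive function of $d$ variables that has $\beta$-H\"older components, $\beta\ge2$, and is strongly convex or satisfies the Polyak--{\L}ojasiewicz condition. The minimax error $dT^{-(\beta-1)/\beta}$ is known to be attained by an algorithm that changes every coordinate at every query. We ask what can be achieved with only $S$ coordinate changes in total. When $\min(T,S)\gtrsim d\log T$, we prove that the minimax error is of the order $dN^{-(\beta-1)/\beta}$, where $N=(S/d)\,w(m)$ and $m=\min(T/d,\,dT/S)$. Here $w(m)=m$ for centered noise, $w(m)=\log^2(em)$ for arbitrary noise generated in advance, and $w(m)=1$ for noise that reacts to past queries. Thus, three noise models with the same unrestricted rate have different rates once changes are counted. For strategies that change one coordinate per query, we obtain the minimax rate for all $T\ge d$. Under centered noise, such strategies attain the unrestricted rate if and only if $T\gtrsim d^2$. Under reactive noise, they cannot improve on optimizing the components separately.
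\end{abstract}

\section{Introduction}

A function $f:\R^d\to\R$ follows the additive model if $f(\bx)=\sum_{j=1}^d f_j(x_j)$. Akhavan and Tsybakov~\cite{AT} studied the minimization of such functions from $T$ sequentially chosen noisy values, when the $f_j$'s are $\beta$-H\"older and $f$ is strongly convex or satisfies the Polyak--{\L}ojasiewicz (PL) condition. They showed that the minimax optimization error is of the order $dT^{-\gamma}$. Here and below,
\[
\gamma=\frac{\beta-1}{\beta}.
\]
This result has two notable features. First, $d$ univariate problems are solved at the price of one, since each component is minimized as accurately as if all the queries were spent on it. Second, the rate is the same for independent Gaussian noise and for noise that is biased and depends on the past. Both features come from perturbing all $d$ coordinates at random at every step. By comparison, treating the components separately gives only the error $d(d/T)^{\gamma}$ \cite[Remark~2]{AT}.

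In the present paper, we ask whether the simultaneous moves are necessary. What is the best possible error if consecutive queries may differ in only one coordinate? More generally, what is the best error if at most $S$ coordinate changes are allowed in total? The algorithm of~\cite{AT} makes about $dT$ changes, and the component-wise procedure makes about $T$. When the coordinates are the settings of a physical or a distributed system, changing them can be the main cost of the experiment.

The choice between the two kinds of moves is an old one. The schemes of Kiefer and Wolfowitz~\cite{KW} and Fabian~\cite{Fabian} perturb one coordinate at a time, while those of Polyak and Tsybakov~\cite{PT} and Spall~\cite{Spall} perturb all of them. For general strongly convex functions with Lipschitz gradient, the minimax error is $d/\sqrt T$ \cite{Shamir,APT}, whereas the coordinate descent method of~\cite{JNR} gives $d^{3/2}/\sqrt T$ up to logarithms. For $\beta>2$ and smoothness measured in the operator norm, the upper bound $(d^2/T)^\gamma$ of~\cite{ACPT} was recently shown to be sharp \cite{Zhang,Loginov}, and \cite{Loginov} also studies the number of rounds of adaptivity. The optimal methods in these papers use dense random directions, and the lower bounds do not take coordinate changes into account.

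Changes are counted in the design of experiments, where one-at-a-time plans~\cite{Daniel} and run orders with few level changes or with resistance to polynomial trends \cite{CC,CMT} are classical topics. In particular, saturated orthogonal designs make of the order $d^2$ changes \cite{CMT,QL}. That literature constructs and orders fixed designs and, to our knowledge, gives no minimax bounds over adaptive strategies. Changes are also counted in bandits with switching costs. There, Dekel, Ding, Koren and Peres~\cite{DDKP} introduced a multiscale process to prove lower bounds, and Gan~\cite{Gan} recently found that the optimal regret scales as $(T/\log T)^{2/3}$. These results concern finitely many unrelated actions, whereas each of our observations involves all $d$ components.

Our main result is that the minimax error with $T$ queries and $S$ changes is of the order
\[
d\,N^{-\gamma},\qquad\text{where}\quad N=\frac Sd\,w(m),\quad m=\min\Big(\frac Td,\frac{dT}{S}\Big),
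\]
provided that $\min(T,S)\gtrsim d\log T$. The function $w$ depends on the type of noise, as shown in the table. The third column is valid for all $T\ge d$. The last one gives the number of changes that is necessary and sufficient for the unrestricted rate $dT^{-\gamma}$, when $\log T\lesssim d\lesssim T/\log T$.

\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lccc}
\toprule
Noise & $w(m)$ & Error with one change per query & Changes for $dT^{-\gamma}$\\
\midrule
centered & $m$ & $d\Big(\dfrac1T+\dfrac{d^2}{T^2}\Big)^{\gamma}$ & $d^2$\\
oblivious & $\log^2(em)$ & $d\Big(\dfrac{d}{T\log^2(e\min(d,T/d))}\Big)^{\gamma}$ & $dT$\\
reactive & $1$ & $d\Big(\dfrac dT\Big)^{\gamma}$ & $dT$\\
\bottomrule
\end{tabular}
\end{center}

The two features of the result of~\cite{AT} thus have different costs. To solve $d$ problems at the price of one, simultaneous moves are not needed once $T\ge d^2$. To do so under biased noise, a constant fraction of the coordinates must change in an average query, even if the noise is generated before the experiment begins. For $\beta=2$, we also show that the first and the last rows hold without the additive structure.

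The upper bounds use Hadamard weighing designs~\cite{Hotelling}, in which we stagger the changes in time. For oblivious noise, the effect of each change is extracted by a truncated Hilbert transform. A logarithmic gain from the use of many time scales appears in~\cite{Drucker}. Our gain of a squared logarithm per change has the same order as the one implicit in~\cite{Gan}, since balancing $S$ against $T/\sqrt{S\log^2T}$ gives $(T/\log T)^{2/3}$. The first two lower bounds combine a mixture argument of Kakade and Ng~\cite{KN} with a bound on the spectrum of any design having $S$ changes. In the oblivious case, the noise is a variant of the process of~\cite{DDKP}. For the third lower bound, we construct a noise that hides the signal of the coordinates that have not just moved. It uses rounding on dyadic blocks, an idea from the entropy method in discrepancy theory, see~\cite{MS}.

\section{Problem setup}\label{sec:setup}

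We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_0$ for the number of nonzero coordinates, and $\be_j$ for the canonical basis vectors. Let $\Theta\subseteq\R^d$ be a closed convex set containing the origin, and put $f^*=\min_{\bx\in\Theta}f(\bx)$. Fix $\beta\ge2$, $0<\alpha<\bar L$ and $L,B,\sigma>0$. Let $\ell$ be the largest integer strictly smaller than $\beta$. The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line.

\begin{definition}\label{def:class}
The class $\mathcal F$ consists of the functions $f(\bx)=\sum_{j=1}^df_j(x_j)$ with the following properties.
\begin{itemize}
\item[(i)] Each $f_j$ is $\ell$ times differentiable and, for all $x,z\in\R$,
\[
\Big|f_j(z)-\sum_{i=0}^{\ell}\frac{f_j^{(i)}(x)}{i!}(z-x)^i\Big|\le L|z-x|^\beta,\qquad |f_j'(z)-f_j'(x)|\le\bar L|z-x|.
\]
\item[(ii)] Either $f$ is $\alpha$-strongly convex, or $\Theta=\R^d$ and $f$ satisfies the PL condition $2\alpha(f(\bx)-f^*)\le\norm{\nabla f(\bx)}^2$ for all $\bx$.
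\item[(iii)] $f(0)-f^*\le Bd$.
\end{itemize}
\end{definition}

Conditions (i) and (ii) are taken from~\cite{AT}, and (iii) bounds the average initial error per component. As in~\cite{AT}, queries outside $\Theta$ are allowed.

\begin{definition}\label{def:strategy}
A strategy observes $y_t=f(\bz_t)+\xi_t$ for $t\in[T]$, where $\bz_t\in\R^d$ is a measurable function of $y_1,\dots,y_{t-1}$ and of randomizing variables $\tau_1,\dots,\tau_t$. It returns $\hat\bx\in\Theta$, which is a measurable function of $(y_t,\tau_t)_{t\in[T]}$. With $\bz_0=0$, we denote by $\Pi(T,S)$ the set of strategies such that, whatever the observations,
\[
\sum_{t=1}^T\norm{\bz_t-\bz_{t-1}}_0\le S.
\]
A strategy is called {\bf one-at-a-time} if $\norm{\bz_t-\bz_{t-1}}_0\le1$ for all $t$.
\end{definition}

We always assume that $T\ge d$ and $d\le S\le dT$. The value $S=dT$ imposes no restriction.

\begin{assumption}\label{ass:noise}
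For each $t$, we have $\E[\xi_t^2]\le\sigma^2$, and $\tau_t$ is independent of $(\tau_s,\xi_s)_{s<t}$. In addition, the noise is of one of the following types.
\begin{itemize}
\item {\bf Centered:} $\E[\xi_t\mid\tau_1,\dots,\tau_t,\xi_1,\dots,\xi_{t-1}]=0$ for each $t$.
\item {\bf Oblivious:} $(\xi_1,\dots,\xi_T)$ is independent of $(\tau_1,\dots,\tau_T)$.
\item {\bf Reactive:} $\tau_t$ is independent of $(\tau_1,\dots,\tau_{t-1},\xi_1,\dots,\xi_t)$ for each $t$.
\end{itemize}
\end{assumption}

Oblivious noise may be biased and arbitrarily dependent. Any deterministic sequence bounded by $\sigma$ is an example. Reactive noise may also depend on $f$ and on all past queries. It is the counterpart of \cite[Assumption~1]{AT} for one query per step. For a given type of noise, the minimax risk is
\[
\mathcal R(T,S)=\inf_{\Pi(T,S)}\ \sup_{f\in\mathcal F}\ \sup_{\text{noise}}\ \E[f(\hat\bx)-f^*].
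\]
Put $w(m)=m$, $w(m)=\log^2(em)$ or $w(m)=1$ for centered, oblivious or reactive noise, respectively. For real numbers $a\ge1$ and $1\le b\le da$, which stand for the numbers of queries and of changes per coordinate, define
\begin{equation}\label{eq:N}
m(a,b)=a\min(1,d/b),\qquad N(a,b)=b\,w(m(a,b)).
\end{equation}
Both quantities are at least one. When the arguments are omitted, they are $a=T/d$ and $b=S/d$.

Our algorithm is based on a procedure that takes $\bx\in\R^d$, $u>0$ and $a,b$ as above, and estimates the contrasts
\[
\theta_j(\bx,u)=f_j(x_j+u)-f_j(x_j-u),\qquad j\in[d].
\]
Let $q$ be the largest power of two not exceeding $\min(b,d)$ if the noise is centered or oblivious, and not exceeding $\max(1,b/a)$ if it is reactive. In all cases $q\le\min(b,d)$, so that $n=q\lfloor b/q\rfloor$ belongs to $[b/2,b]$. Split $[d]$ into at most $2d/q$ groups of size at most $q$, and treat the groups in turn.

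For a group $G$, take $|G|$ columns of a Hadamard matrix of order $q$, stack $n/q$ copies of them, and multiply each row and each column by an independent uniform random sign. The resulting rows $\br_1,\dots,\br_n\in\{-1,1\}^G$, which we extend by zero outside $G$, satisfy
\begin{equation}\label{eq:orth}
\frac1n\sum_{i=1}^nr_{i,j}r_{i,j'}=\ind(j=j'),\qquad j,j'\in G.
\end{equation}

\emph{Centered or oblivious noise.} Let $M=\lceil m(a,b)\rceil$. Assign offsets $o_j\in[M]$ to the coordinates $j\in G$ in a fixed way, using each value at most $\lceil b/a\rceil$ times. This is possible since $(b/a)\,m(a,b)=\min(b,d)\ge q$. At the first query of the group, draw all the signs and an independent variable $U$ uniform on $\{0,\dots,M-1\}$. Set $s_j=M+o_j+U$. For each $i\in[n]$ and each choice of $\pm$, make a run of $4M$ consecutive queries at the points
\begin{equation}\label{eq:run}
\bx\pm u\sum_{j\in G}r_{i,j}\,\ind(s_j\le s<s_j+M)\,\be_j,\qquad s=1,\dots,4M,
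\end{equation}
and denote the observations by $y^\pm_{i,s}$. Define
\begin{equation}\label{eq:est1}
Z_{j,s}=\frac1n\sum_{i=1}^nr_{i,j}(y^+_{i,s}-y^-_{i,s}),\qquad
\hat\theta_j=\sum_{v=1}^Mp_v\,\big(Z_{j,s_j+v-1}-Z_{j,s_j-v}\big).
\end{equation}
For centered noise we take $p_v=1/M$. For oblivious noise we take
\[
p_v=\frac{1}{(2v-1)A_M},\qquad A_M=\sum_{v=1}^M\frac1{2v-1}.
\]

\emph{Reactive noise.} At the first query of the group, draw the column signs and an independent uniform vector $\br_0\in\{-1,1\}^G$. Query $\bx+u\br_0$ and $\bx-u\br_0$, and let $\bar y$ be the mean of the two observations. Then, for $i=1,\dots,n$, query $\bx+u\br_i$ and call the observation $y_{(i)}$. The sign of row $i$ is drawn only at this query, as its randomizing variable. Finally, return to $\bx$ with one more query. Define
\begin{equation}\label{eq:est2}
\hat\theta_j=\frac2n\sum_{i=1}^nr_{i,j}(y_{(i)}-\bar y).
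\end{equation}

To pass from contrasts to derivatives we use higher order finite differences, as in~\cite{Fabian}. Let $\kappa_1,\dots,\kappa_\ell$ solve the Vandermonde system $\sum_{i=1}^\ell\kappa_i\,i^v=\ind(v=1)$, $v\in[\ell]$. The method is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{}\label{alg}
\SetKwInput{Input}{Input}
\SetKwInput{Initialization}{Initialization}
\SetKwInput{Output}{Output}
\Input{Set $\Theta$, budgets $T$ and $S$, type of the noise, parameters $\alpha,\bar L,\beta$}
\Initialization{$\bx_1=0$, $\lambda=\frac{\alpha}{3\bar L}$, $\rho=(1-\lambda)^{1/4}$, $A=64\ell+1$, $K=\big\lfloor\frac{\min(T,S)}{2Ad}\big\rfloor$}
\For{$k=1,\dots,K$}{
$\varepsilon_k=\frac{1-\rho}{2A}\rho^{K-k}$, \ $a_k=\max(1,\varepsilon_kT/d)$, \ $b_k=\max(1,\varepsilon_kS/d)$, \ $h_k=N(a_k,b_k)^{-\frac1{2\beta}}$\;
For each $i\in[\ell]$, compute $\hat\theta_j(\bx_k,ih_k)$, $j\in[d]$, with budgets $a_k,b_k$\;
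$g_{k,j}=\frac1{2h_k}\sum_{i=1}^\ell\kappa_i\,\hat\theta_j(\bx_k,ih_k)$ for $j\in[d]$\tcp*{gradient estimator}
$\bx_{k+1}=\proj_\Theta\big(\bx_k-\bg_k/(2\bar L)\big)$\tcp*{update}
Move from $\bx_k$ to $\bx_{k+1}$ in $d$ queries, one coordinate per query\;
}
\Output{$\hat\bx=\bx_{K+1}$; any remaining queries are made at this point}
\end{algorithm}

\section{Statement of the results}\label{sec:results}

We begin with the upper bound. It covers the three types of noise, with $N$ defined in~\eqref{eq:N}.

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal F$ and let Assumption~\ref{ass:noise} hold. Algorithm~\ref{alg} belongs to $\Pi(T,S)$, changes at most $\lceil S/T\rceil$ coordinates per query, and satisfies
\begin{equation}\label{eq:upper}
\E[f(\hat\bx)-f^*]\le Cd\,\Big(N^{-\gamma}+e^{-c\min(T,S)/d}\Big).
\end{equation}
\end{theorem}

For $S=dT$ we have $m=1$ and $N=T$ under every type of noise, which corresponds to the rate of~\cite{AT}. The next theorem shows that, for $\beta=2$ and two of the noise types, the same algorithm does not need the additive structure.

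\begin{theorem}\label{thm:general}
Let $f:\R^d\to\R$ be any function with $\bar L$-Lipschitz gradient that satisfies (ii) and (iii) of Definition~\ref{def:class}. Let Assumption~\ref{ass:noise} hold with centered or reactive noise. Then Algorithm~\ref{alg} with $\beta=2$ satisfies~\eqref{eq:upper} with $\gamma=1/2$.
\end{theorem}

In particular, under centered noise, a one-at-a-time strategy minimizes every such function with error at most $C(d/\sqrt T+d^2/T)$. We now turn to the lower bound. It applies to all strategies in $\Pi(T,S)$, however they distribute the changes over time and over the coordinates.

\begin{theorem}\label{thm:lower}
Assume that $\Theta$ contains the cube $[-N^{-\gamma/2},N^{-\gamma/2}]^d$. If $\beta=2$, assume also that $\alpha<2L$. Then, for each of the three types of noise,
\[
\mathcal R(T,S)\ge c\,d\,N^{-\gamma}.
\]
The bound holds already for strongly convex $f\in\mathcal F$. The noise can be taken i.i.d.\ Gaussian in the centered case, and equal to a fixed zero-mean Gaussian process in the oblivious case.
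\end{theorem}

The condition on $\Theta$ holds if $\Theta\supseteq[-1,1]^d$. It also holds for the unit Euclidean ball when $dN^{-\gamma}\le1$. Since additive functions are a special case, Theorem~\ref{thm:lower} shows that the term $dN^{-\gamma}$ cannot be improved in Theorem~\ref{thm:general} either.

We have $w(m)\le2m$ in all cases, so $N\le2\min(T,TS/d^2)$. Hence the exponential term in~\eqref{eq:upper} is at most $CN^{-\gamma}$ if $S=T$, and also if $\min(T,S)\ge Cd\log(eT)$ with $C$ large enough. This gives two corollaries. In both, we assume that $\Theta\supseteq[-1,1]^d$, and that $\alpha<2L$ if $\beta=2$.

\begin{corollary}\label{cor:one}
For all $T\ge d$, the minimax risk over one-at-a-time strategies is within constant factors of
\[
d\Big(\frac1T+\frac{d^2}{T^2}\Big)^\gamma,\qquad
d\Big(\frac{d}{T\log^2(e\min(d,T/d))}\Big)^\gamma,\qquad
d\Big(\frac dT\Big)^\gamma
\]
for centered, oblivious and reactive noise, respectively.
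\end{corollary}

\begin{corollary}\label{cor:budget}
There is a constant $C_0$ such that, if $\min(T,S)\ge C_0\,d\log(eT)$, then
\[
c\,dN^{-\gamma}\le\mathcal R(T,S)\le C\,dN^{-\gamma}.
\]
\end{corollary}

By Theorem~\ref{thm:lower}, the unrestricted rate $dT^{-\gamma}$ requires $N\ge cT$. For centered noise, $N=T\min(1,S/d^2)$. Thus, of the order $d^2$ changes are necessary, and of the order $d^2+d\log(eT)$ are sufficient when $T\ge C_0d\log(eT)$. For the other two types, $N/T\le x\log^2(e/x)$ with $x=S/(dT)$, so $S\ge c\,dT$ is necessary. In these two cases, the number of changes made by the algorithm of~\cite{AT} is of the optimal order.

\begin{remark}
The reactive noise $\xi_t$ constructed for Theorem~\ref{thm:lower} depends on the queries only through $\bz_1,\dots,\bz_{t-2}$. It is therefore admissible in the protocol of~\cite{AT} as well, where the queries come in pairs and both noises must be independent of the randomization of the pair. Under that assumption, the rate $d(d/T)^\gamma$, computed in \cite[Remark~2]{AT} for one particular procedure, cannot be improved by any one-at-a-time strategy.
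\end{remark}

\begin{remark}
We do not track the dependence of the constants on $\alpha,\bar L,L,\sigma$. For general $S$, our bounds need not match when $\min(T,S)$ is of smaller order than $d\log T$. The oblivious lower bound uses a random sequence with bounded variance, and we do not claim it for the smaller class of uniformly bounded sequences. Whether Theorem~\ref{thm:general} extends to the oblivious rate is left open.
\end{remark}

\section{Proofs}

We first prove four lemmas. Two of them serve for the upper bounds and two for the lower bound.

\begin{lemma}\label{lem:contrast}
Let $f$ be additive and let Assumption~\ref{ass:noise} hold. Suppose that the procedure of Section~\ref{sec:setup} is started at a deterministic time from a point $\bx$, which may depend on the past. Then it ends at $\bx$ after a deterministic number of queries not exceeding $64da$. It makes at most $4db$ changes in total and at most $\lceil b/a\rceil$ per query. Moreover, for all $j\in[d]$,
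\[
\E\big[(\hat\theta_j-\theta_j(\bx,u))^2\big]\le\frac{C\sigma^2}{N(a,b)}.
\]
\end{lemma}

\begin{proof}
Write $\theta_j=\theta_j(\bx,u)$, and consider first the design~\eqref{eq:run}. In each run, the coordinates of $G$ leave $\bx$ at times in $M+U+[M]$ and come back at times in $2M+U+[M]$. These are disjoint subsets of $[4M]$, so at most $\lceil b/a\rceil$ coordinates change per query. Each coordinate changes twice in each of $2n$ runs, which gives at most $4db$ changes in total. Since $M\le2m(a,b)$ and $q\ge\min(b,d)/2$, the number of queries is at most
\[
\frac{2d}{q}\cdot2n\cdot4M\le\frac{64\,d\,b\,m(a,b)}{\min(b,d)}=64da.
\]
By additivity,
\[
y^+_{i,s}-y^-_{i,s}=\sum_{j'\in G}r_{i,j'}\theta_{j'}\ind(s_{j'}\le s<s_{j'}+M)+\xi^+_{i,s}-\xi^-_{i,s},
\]
where $\xi^\pm_{i,s}$ is the noise in $y^\pm_{i,s}$. Fix $j\in G$. Then \eqref{eq:orth} gives
\[
Z_{j,s}=\theta_j\ind(s_j\le s<s_j+M)+\chi_s,\qquad\chi_s=\frac1n\sum_{i=1}^nr_{i,j}(\xi^+_{i,s}-\xi^-_{i,s}).
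\]
All the times used in~\eqref{eq:est1} lie in $[4M]$, and the weights sum to one. Therefore,
\begin{equation}\label{eq:err}
\hat\theta_j-\theta_j=\sum_{v=1}^Mp_v(\chi_{s_j+v-1}-\chi_{s_j-v}).
\end{equation}

\emph{Centered noise.} The right-hand side of~\eqref{eq:err} is a linear combination of the $8nM$ noise variables of the group. Its coefficients are determined at the first query of the group and are at most $1/(nM)$ in absolute value. The terms are thus orthogonal, and the second moment is at most $8\sigma^2/(nM)\le16\sigma^2/N(a,b)$.

\emph{Oblivious noise.} The signs $r_{1,j},\dots,r_{n,j}$ are independent of each other and of the noise. Hence $\E[\chi_s^2]\le4\sigma^2/n$. Extend $\chi$ by zero outside $[4M]$, and consider the convolution operator
\[
(\mathcal H\chi)_s=\sum_{v=1}^M\frac{\chi_{s+v-1}-\chi_{s-v}}{2v-1},\qquad s\in\mathbb Z.
\]
At frequency $x$, its Fourier multiplier has modulus
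\[
2\,\Big|\sum_{v=1}^M\frac{\sin((2v-1)x/2)}{2v-1}\Big|=2\,\Big|\sum_{v=1}^{2M}\frac{\sin(vx/2)}{v}-\frac12\sum_{v=1}^M\frac{\sin(vx)}{v}\Big|.
\]
The partial sums of $\sum_v\sin(vx)/v$ are bounded by an absolute constant \cite[Chapter~II]{Zygmund}. By Parseval's identity, $\sum_s(\mathcal H\chi)_s^2\le C\sum_s\chi_s^2$. The time $s_j$ is uniform on a set of $M$ integers and is independent of $\chi$, which is a function of the signs and the noise only. Consequently,
\[
\E[(\hat\theta_j-\theta_j)^2]=\frac{\E[(\mathcal H\chi)_{s_j}^2]}{A_M^2}\le\frac{C}{MA_M^2}\sum_{s=1}^{4M}\E[\chi_s^2]\le\frac{C\sigma^2}{nA_M^2}.
\]
It remains to note that $A_M\ge\frac12+\frac12\sum_{v=1}^M\frac1v\ge\frac12\log(eM)$.

\emph{Reactive noise.} Each group takes $n+3\le4b$ queries, and each query changes at most $|G|\le q\le\lceil b/a\rceil$ coordinates. Since $q\ge b/(2a)$, there are at most $16da$ queries and $4db$ changes in total. For $\br\in\{-1,1\}^G$, additivity gives $f(\bx+u\br)=F+\frac12\sum_{j\in G}r_j\theta_j$, where $F$ does not depend on $\br$. Hence $\bar y=F+\bar\xi$, where $\bar\xi$ is the mean of the first two noises of the group. By~\eqref{eq:orth},
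\[
\hat\theta_j-\theta_j=\frac2n\sum_{i=1}^nr_{i,j}(\xi_{(i)}-\bar\xi).
\]
The sign of row $i$ is independent of the collection of all earlier randomizations and all noises up to and including $\xi_{(i)}$. The terms of the sum are therefore orthogonal, and the second moment is at most $16\sigma^2/n\le32\sigma^2/b$.
\end{proof}

The next lemma is a standard bound for a gradient step with an error.

\begin{lemma}\label{lem:step}
Let $f$ have $\bar L$-Lipschitz gradient and satisfy (ii) of Definition~\ref{def:class}. For $\bx\in\Theta$ and $\bg\in\R^d$, let $\bx^+=\proj_\Theta(\bx-\bg/(2\bar L))$. Then, with $\lambda=\alpha/(3\bar L)$,
\[
f(\bx^+)-f^*\le(1-\lambda)(f(\bx)-f^*)+\norm{\bg-\nabla f(\bx)}^2/\bar L.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\norm{\bg-\nabla f(\bx)}^2/(2\bar L)$, so that $|\ip{\bg-\nabla f(\bx)}{\bv}|\le\Delta+\frac{\bar L}2\norm{\bv}^2$ for all $\bv$. The vector $\bx^+-\bx$ minimizes $\ip{\bg}{\bv}+\bar L\norm{\bv}^2$ over $\bv\in\Theta-\bx$. Thus, for any such $\bv$,
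\[
f(\bx^+)-f(\bx)\le\ip{\bg}{\bx^+-\bx}+\bar L\norm{\bx^+-\bx}^2+\Delta\le\ip{\nabla f(\bx)}{\bv}+\tfrac32\bar L\norm{\bv}^2+2\Delta.
\]
In the PL case, take $\bv=-\nabla f(\bx)/(3\bar L)$. In the strongly convex case, take $\bv=\lambda(\bx^*-\bx)$, where $\bx^*$ minimizes $f$ on $\Theta$. In both cases, the first two terms on the right sum to at most $-\lambda(f(\bx)-f^*)$.
\end{proof}

The lower bound will be reduced to the following linear model. Let $\omega$ have the standard Gaussian distribution on $\R^d$ conditioned on the cube $[-1,1]^d$. We observe
\begin{equation}\label{eq:linear}
y_t=\mu\ip{\omega}{\phi_t}+\xi_t,\qquad t\in[T],
\end{equation}
where $\phi_t\in[-1,1]^d$ is a measurable function of $y_1,\dots,y_{t-1}$, $\phi_t=0$ for $t\le0$, and
\begin{equation}\label{eq:cond}
\sum_{t=1}^T\norm{\phi_t-\phi_{t-1}}_0\le S,\qquad\mu^2\le\frac{\sigma^2}{N}.
\end{equation}
We write $y=(y_1,\dots,y_T)$ and denote by $I(\omega;y)$ the mutual information. For the elementary facts on entropy and information used below, see~\cite{CT}.

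\begin{lemma}\label{lem:gauss}
Let $J=0$ in the centered case and $J=\lfloor\log_2m\rfloor$ in the oblivious case. Let
\begin{equation}\label{eq:multi}
\xi_t=\frac{\sigma}{\sqrt{J+1}}\sum_{l=0}^J\zeta_{l,\lceil t/2^l\rceil},
\end{equation}
where the $\zeta_{l,i}$ are i.i.d.\ standard Gaussian and independent of $\omega$. Then $\E[\xi_t^2]=\sigma^2$ and, under \eqref{eq:linear} and~\eqref{eq:cond}, $I(\omega;y)\le Cd$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of the noise. It is nonsingular because of the term $l=0$. Let $\Phi=\Phi(y)$ be the $T\times d$ matrix with rows $\phi_t$, and put $V=\mu^2\Phi^\top\Sigma^{-1}\Phi$.

\emph{Step 1: reduction to a determinant.} Row $t$ of $\Phi$ depends only on $y_1,\dots,y_{t-1}$. So, for each $\omega\in\R^d$, the map $y\mapsto y-\mu\Phi(y)\omega$ is a bijection that preserves the Lebesgue measure. The density $P_\omega(y)$ of the observations is thus the $\mathcal N(0,\Sigma)$ density evaluated at $y-\mu\Phi(y)\omega$. Let $\bar P(y)=\E_\eta[P_\eta(y)]$, where $\eta\sim\mathcal N(0,I_d)$. Shifting $\eta$ by $\omega$ and expanding the square, we find that, for a vector $\bv$ depending on $y$ and $\omega$,
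\[
\frac{\bar P(y)}{P_\omega(y)}=e^{-\norm{\omega}^2/2}\,\E_\eta\big[e^{\ip{\bv}{\eta}-\eta^\top V\eta/2}\big]\ge e^{-\norm{\omega}^2/2}\det(I_d+V)^{-1/2}.
\]
The inequality uses the symmetry of $\eta$ and $\cosh\ge1$. Since $\bar P$ is a probability density,
\begin{equation}\label{eq:det}
I(\omega;y)\le\E\Big[\log\frac{P_\omega(y)}{\bar P(y)}\Big]\le\frac d2+\frac12\,\E[\log\det(I_d+V)].
\end{equation}

\emph{Step 2: piecewise constant matrices.} A segment of a matrix is a set of consecutive entries of one column. We say that a $T\times d$ matrix $D$ with entries in $[-2,2]$ has type $(P,Q)$ if there are at most $P$ disjoint segments, of total length at most $Q$, such that $D$ is constant on each of them and vanishes elsewhere. We claim that the Frobenius norm then satisfies
\begin{equation}\label{eq:energy}
\mu^2\norm{\Sigma^{-1/2}D}_F^2\le\frac{C\mu^2w(m)}{\sigma^2}\Big(P+\frac Qm\Big)\le\frac{Cd}{S}\Big(P+\frac Qm\Big).
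\end{equation}
Indeed, $\Sigma=\frac{\sigma^2}{J+1}WW^\top$, where the columns of $W$ are the indicators of the dyadic intervals $\{t\in[T]:\lceil t/2^l\rceil=i\}$, $0\le l\le J$. Hence, for $\bv\in\R^T$,
\[
\bv^\top\Sigma^{-1}\bv=\frac{J+1}{\sigma^2}\min\{\norm{\mathbf u}^2:\ W\mathbf u=\bv\}.
\]
An interval of length $s$ is a disjoint union of at most $s/2^J$ dyadic intervals of level $J$ and at most two of each level $l<J$. Decomposing all the segments in this way gives
\[
\norm{\Sigma^{-1/2}D}_F^2\le\frac{4(J+1)}{\sigma^2}\big(2JP+2^{-J}Q\big).
\]
For both choices of $J$, this implies the first inequality in~\eqref{eq:energy}. The second follows from~\eqref{eq:cond}.

\emph{Step 3: the spectrum of $V$.} Each column of $\Phi$ is zero until its first change and is constant between changes. Thus $\Phi$ has type $(S,dT)$.

If $S\ge d^2$, then $m=dT/S$, and \eqref{eq:energy} gives $\log\det(I_d+V)\le\tr V\le Cd$.

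Let now $S<d^2$, so that $m=T/d$. Denote by $\Lambda_1\ge\dots\ge\Lambda_d$ the eigenvalues of $V$. From~\eqref{eq:energy} and $S\ge d$ we get $\Lambda_1\le\tr V\le Cd^2$. For $r\in[d]$, cut $[T]$ into $r$ intervals of length at most $2T/r$. Let $\Phi_r$ be obtained from $\Phi$ by replacing each row with the first row of its interval. Then $\Phi_r$ has rank at most $r$. Within an interval, a column of $\Phi-\Phi_r$ starts at zero and takes a new value only when the corresponding coordinate changes. So $\Phi-\Phi_r$ has type $(S,2ST/r)$. By the Eckart--Young theorem and~\eqref{eq:energy},
\[
\sum_{i>r}\Lambda_i\le\mu^2\norm{\Sigma^{-1/2}(\Phi-\Phi_r)}_F^2\le\frac{Cd^2}{r}.
\]
Taking $r=\lfloor i/2\rfloor$ for $i\ge2$, we conclude that $\Lambda_i\le Cd^2/i^2$ for all $i\in[d]$. Therefore,
\[
\log\det(I_d+V)\le\int_0^\infty\log\Big(1+\frac{Cd^2}{x^2}\Big)\,dx=\pi\sqrt C\,d.
\]
These bounds hold for every $y$, so the lemma follows from~\eqref{eq:det}.
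\end{proof}

In the reactive case, we would like the noise to cancel the signal $\mu\ip{\omega}{\phi_{t-2}}$, leaving only the effect of the latest changes. This signal can be much larger than $\sigma$. We therefore cancel only its deviation from an approximation that carries little information about $\omega$.

\begin{lemma}\label{lem:reactive}
Let $N=S/d$, and let $\zeta_1,\dots,\zeta_T$ be i.i.d.\ $\mathcal N(0,\sigma^2/4)$ and independent of $\omega$. There is a rule that defines $\xi_t$ as a function of $\omega$, $\phi_1,\dots,\phi_{t-2}$ and $\zeta_1,\dots,\zeta_t$, does not depend on how the $\phi_t$'s are chosen, and has the following properties. We always have $|\xi_t-\zeta_t|\le\sigma/2$ and, under \eqref{eq:linear} and~\eqref{eq:cond}, $I(\omega;y)\le Cd$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Break each move from $\phi_{t-1}$ to $\phi_t$ into changes of single coordinates, taken in increasing order of the coordinate. This gives points $\bv_0=0,\bv_1,\bv_2,\dots$ in $[-1,1]^d$, each differing from the previous one in one coordinate. We have $\phi_t=\bv_{i(t)}$, where $i(t)\le S$ is the number of changes up to time $t$, and $i(t)=0$ for $t\le0$. Put $X_i=\mu\ip{\omega}{\bv_i}$ and $J=\lfloor\log_2(S/d)\rfloor$. Then
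\begin{equation}\label{eq:J}
\mu^22^J\le\sigma^2,\qquad S\,2^{-J}\le2d.
\end{equation}
The level of an index $i\ge1$ is the smallest $l\in\{0,\dots,J\}$ such that $2^{J-l}$ divides $i$. Its parent is $i^-=i-2^{J-l}$. If $l\ge1$, then $i^-$ is zero or has a smaller level. If $l=0$, then $i^-$ is zero or has level zero. Define
\[
Y_i=X_i\ \text{ if }l=0,\qquad Y_i=X_i-X_{i^-}\ \text{ if }l\ge1,\qquad\delta_l=\frac\sigma7\,2^{-l/4}.
\]

We build an augmented record, in which each observation $y_t$ is followed by integer messages $\Gamma_i$, $i(t-1)<i\le i(t)$, in increasing order of $i$. For $i$ of level $l$, let $\bar Y_i$ be the posterior mean of $Y_i$ given the part of the record preceding $\Gamma_i$. Let $\Gamma_i$ be the integer nearest to $(Y_i-\bar Y_i)/\delta_l$, with ties rounded up, and set $\hat Y_i=\bar Y_i+\delta_l\Gamma_i$. Define $\hat X_0=0$, $\hat X_i=\hat Y_i$ if $l=0$, and $\hat X_i=\hat X_{i^-}+\hat Y_i$ if $l\ge1$. The difference $\hat X_i-X_i$ is a sum of rounding errors, at most one from each level. Thus,
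\[
|\hat X_i-X_i|\le\sum_{l\ge0}\frac{\delta_l}2\le\frac\sigma2.
\]
The noise is $\xi_t=\hat X_{i(t-2)}-X_{i(t-2)}+\zeta_t$. It satisfies $|\xi_t-\zeta_t|\le\sigma/2$, and
\begin{equation}\label{eq:obs}
y_t=\hat X_{i(t-2)}+\mu\ip{\omega}{\phi_t-\phi_{t-2}}+\zeta_t.
\end{equation}

\emph{Step 2: the posterior.} The term $\hat X_{i(t-2)}$ in~\eqref{eq:obs} is determined by the earlier record. Hence each observation multiplies the posterior density of $\omega$ by a log-concave Gaussian likelihood. Each message multiplies it by the indicator of a slab. These factors involve only the realized design points and the record, so the rule has the form stated in the lemma. (On the null event where their product cannot be normalized, we put $\bar Y_i=0$. This does not affect Step~1.)

At every stage, the posterior density is therefore $e^{-\norm{\omega}^2/2}$ times a log-concave function. By the Brascamp--Lieb inequality~\cite{BL}, any density of this form has covariance at most $I_d$. Exponential tilting preserves this form. So, for any $\bv$, the logarithm of the moment generating function of $\ip{\omega}{\bv}$ has second derivative at most $\norm{\bv}^2$. In other words, under the posterior, $\ip{\omega}{\bv}$ is sub-Gaussian about its mean with variance parameter $\norm{\bv}^2$.

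\emph{Step 3: the information.} Which item comes next in the record is determined by the preceding items, and there are at most $T+S$ items. By the chain rule, $I(\omega;y)$ is at most the expected sum of the informations carried by the items, each computed given the realized record before it.

By~\eqref{eq:obs}, Step~2 and the capacity bound for the Gaussian channel, the observation $y_t$ contributes at most
\[
\frac12\log\Big(1+\frac{4\mu^2}{\sigma^2}\norm{\phi_t-\phi_{t-2}}^2\Big)\le\frac{8\mu^2}{\sigma^2}\norm{\phi_t-\phi_{t-2}}_0.
\]
The sum over $t$ is at most $16\mu^2S/\sigma^2\le16d$.

A message contributes at most its conditional entropy. Fix $i$ of level $l$, and let $\E_i$ denote expectation given the record preceding $\Gamma_i$. We have $\norm{\bv_i-\bv_{i^-}}^2\le4\cdot2^{J-l}$. By~\eqref{eq:J}, the increment $X_i-X_{i^-}$ is conditionally sub-Gaussian with variance parameter $4\sigma^22^{-l}$.

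If $l\ge1$, then $R=(Y_i-\bar Y_i)/\delta_l$ is centered and sub-Gaussian with variance parameter $196\cdot2^{-l/2}$. Since
\[
|\Gamma_i|\le2|R|\,\ind(|R|\ge1/2)\le(2R)^{12},
\]
we get $\E_i|\Gamma_i|\le C8^{-l}$. If $l=0$, then the record determines $X_{i^-}$ to within $\delta_0/2$. The conditional standard deviation of $Y_i=X_i$ is thus at most $\delta_0/2+2\sigma$, and $\E_i|\Gamma_i|\le C$.

For any $x\ge1$, comparison with the distribution on $\mathbb Z$ proportional to $e^{-x|k|}$ shows that the conditional entropy of $\Gamma_i$ is at most
\[
x\,\E_i|\Gamma_i|+\log\sum_{k\in\mathbb Z}e^{-x|k|}\le x\,\E_i|\Gamma_i|+4e^{-x}.
\]
With $x=2l+1$, this is at most $C4^{-l}$. By~\eqref{eq:J}, at most $2d\,2^l$ indices in $[S]$ have level $l$. So the messages contribute at most $Cd\sum_{l\ge0}2^{-l}$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check the budgets. We have $a_k,b_k\ge1$ and $b_k/a_k\le\max(1,S/T)\le d$. Thus Lemma~\ref{lem:contrast} applies at each stage, and no query changes more than $\lceil S/T\rceil$ coordinates. Stage $k$ uses at most $64\ell da_k+d\le Ada_k$ queries and at most $4\ell db_k+d\le Adb_k$ changes. Since $\sum_k\varepsilon_k\le1/(2A)$,
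\[
\sum_{k=1}^Ka_k\le K+\frac{T}{2Ad}\le\frac{T}{Ad},\qquad\sum_{k=1}^Kb_k\le K+\frac{S}{2Ad}\le\frac{S}{Ad}.
\]
So the algorithm belongs to $\Pi(T,S)$.

Put $m_k=m(a_k,b_k)$ and $N_k=N(a_k,b_k)$. From $a_k\ge\varepsilon_kT/d$ and $b_k\le S/d$ we get $m_k\ge\max(1,\varepsilon_km)$. This implies $w(m)\le2w(m_k)/\varepsilon_k$. The implication is clear for centered and reactive noise. For oblivious noise, use $\log(em)\le\log(em_k)\log(e/\varepsilon_k)$ and $\log^2(e/\varepsilon_k)\le2/\varepsilon_k$. As $b_k\ge\varepsilon_kS/d$, we obtain
\begin{equation}\label{eq:Nk}
N_k\ge\varepsilon_k^2N/2.
\end{equation}

By Definition~\ref{def:class}(i), $\theta_j(\bx,u)$ differs from $2\sum_{v\le\ell,\ v\text{ odd}}f_j^{(v)}(x_j)u^v/v!$ by at most $2Lu^\beta$. The choice of the $\kappa_i$'s then gives
\[
\Big|\frac1{2h_k}\sum_{i=1}^\ell\kappa_i\theta_j(\bx_k,ih_k)-f_j'(x_{k,j})\Big|\le Ch_k^{\beta-1}.
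\]
Combining this with Lemma~\ref{lem:contrast}, the definition of $h_k$ and~\eqref{eq:Nk}, we find
\begin{equation}\label{eq:grad}
\E\norm{\bg_k-\nabla f(\bx_k)}^2\le Cd\Big(h_k^{2\beta-2}+\frac1{h_k^2N_k}\Big)\le CdN_k^{-\gamma}\le Cd\,\varepsilon_k^{-2}N^{-\gamma}.
\end{equation}
Finally, we iterate Lemma~\ref{lem:step} and recall that $1-\lambda=\rho^4$. This yields
\[
\E[f(\bx_{K+1})-f^*]\le(1-\lambda)^KBd+CdN^{-\gamma}\sum_{k=1}^K\rho^{4(K-k)}\rho^{-2(K-k)}.
\]
The sum is at most $1/(1-\rho^2)$, and $K>\min(T,S)/(2Ad)-1$. This proves~\eqref{eq:upper}, including the case $K=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Only the first inequality in~\eqref{eq:grad} needs a new proof. Here $\ell=1$ and $\kappa_1=1$. Fix a stage, write $\bx=\bx_k$ and $h=h_k$, and set
\[
R(\bv)=f(\bx+\bv)-f(\bx)-\ip{\nabla f(\bx)}{\bv}.
\]
The estimators are linear in the observations, and affine functions are additive. Thus $\hat\theta_j$ is the sum of three terms. These are $2h\,\partial_jf(\bx)$, the noise term bounded in the proof of Lemma~\ref{lem:contrast}, and the value $\theta^R_j$ of the estimator on noiseless observations of $R$. It suffices to show that, for each group $G$,
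\begin{equation}\label{eq:rem}
\sum_{j\in G}\E[(\theta_j^R)^2]\le Ch^4|G|.
\end{equation}
We condition on $\bx$ and, in the centered case, on $U$. Each $\br_i$ is then uniform on $\{-1,1\}^G$.

Let $G'\subseteq G$, and let $\br$ be uniform on $\{-1,1\}^{G'}$. Flipping $r_j$ changes $R(h\br)$ by at most $2h|\partial_jR(h\br)|+2\bar Lh^2$. Also, $\norm{\nabla R(h\br)}^2\le\bar L^2h^2|G|$. The Poincar\'e inequality on the discrete cube gives
\begin{equation}\label{eq:poincare}
\Var R(h\br)\le\frac14\sum_{j\in G'}\E\big[(2h|\partial_jR(h\br)|+2\bar Lh^2)^2\big]\le4\bar L^2h^4|G|.
\end{equation}
Moreover, by~\eqref{eq:orth} and Bessel's inequality, any real numbers $D_1,\dots,D_n$ satisfy
\begin{equation}\label{eq:bessel}
\sum_{j\in G}\Big(\frac1n\sum_{i=1}^nr_{i,j}D_i\Big)^2\le\frac1n\sum_{i=1}^nD_i^2.
\end{equation}

In the centered case, let $\br_{i,s}$ be the restriction of $\br_i$ to the coordinates displaced at time $s$ of a run, and put $D_{i,s}=R(h\br_{i,s})-R(-h\br_{i,s})$. The two terms have the same distribution, so $\E[D_{i,s}^2]\le16\bar L^2h^4|G|$ by~\eqref{eq:poincare}. By~\eqref{eq:est1} and the Cauchy--Schwarz inequality,
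\[
(\theta_j^R)^2\le\frac2M\sum_{s=1}^{4M}\Big(\frac1n\sum_{i=1}^nr_{i,j}D_{i,s}\Big)^2.
\]
Summing over $j$ and applying~\eqref{eq:bessel} for each $s$ proves~\eqref{eq:rem}.

In the reactive case, \eqref{eq:est2} gives $\theta_j^R=\frac2n\sum_ir_{i,j}D_i$ with $D_i=R(h\br_i)-\frac12\big(R(h\br_0)+R(-h\br_0)\big)$. Again $\E[D_i^2]\le16\bar L^2h^4|G|$ by~\eqref{eq:poincare}, and \eqref{eq:rem} follows from~\eqref{eq:bessel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in \cite{APT,ACPT}, we use additive perturbations of a quadratic function. Fix $\bar\alpha\in(\alpha,\bar L)$, with $\bar\alpha<2L$ if $\beta=2$. Fix an infinitely differentiable, compactly supported $\psi:\R\to[-1,1]$ such that $\psi(x)=x$ for $|x|\le1/2$. Let $h=N^{-1/(2\beta)}\le1$ and $\mu=c_0h^\beta$, where $0<c_0\le\min(\sigma,\bar\alpha/2)$. For $\omega\in[-1,1]^d$, define
\[
f_\omega(\bx)=\sum_{j=1}^d\Big(\frac{\bar\alpha}2x_j^2+\mu\,\omega_j\,\psi(x_j/h)\Big).
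\]
The perturbation in each component has second derivative bounded by $Cc_0h^{\beta-2}\le Cc_0$, and Taylor remainder of order $\ell$ bounded by $Cc_0|z-x|^\beta$. The remainder of the quadratic term is zero if $\beta>2$, and equals $\bar\alpha(z-x)^2/2$ if $\beta=2$. Hence, if $c_0$ is small enough, $f_\omega$ is $\alpha$-strongly convex and satisfies Definition~\ref{def:class}(i).

The coordinates of the point
\[
\bx_\omega=-\frac{c_0}{\bar\alpha}\,h^{\beta-1}\omega=-\frac{c_0}{\bar\alpha}\,N^{-\gamma/2}\omega
\]
are at most $h/2$ in absolute value, so $\nabla f_\omega(\bx_\omega)=0$. Also, $\bx_\omega\in\Theta$ by assumption, and $f_\omega(0)-f_\omega(\bx_\omega)\le\bar L\norm{\bx_\omega}^2/2\le Bd$ for small $c_0$. Thus $f_\omega\in\mathcal F$.

Take any strategy in $\Pi(T,S)$. After subtracting the known quantity $\bar\alpha\norm{\bz_t}^2/2$, its observations have the form~\eqref{eq:linear} with $\phi_t=(\psi(z_{t,j}/h))_{j\in[d]}$, and \eqref{eq:cond} holds. In the centered and oblivious cases, use the noise of Lemma~\ref{lem:gauss}. In the reactive case, use the noise of Lemma~\ref{lem:reactive}, for which $\E[\xi_t^2]\le\sigma^2$ by Minkowski's inequality. We take the underlying Gaussian variables independent of $\tau=(\tau_1,\dots,\tau_T)$. Then Assumption~\ref{ass:noise} holds, with the required type, for every fixed $\omega$.

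Now draw $\omega$ from the truncated Gaussian prior, independently of $\tau$ and of the Gaussian variables. Given $\tau$, the strategy is deterministic, so the lemmas yield $I(\omega;y,\tau)=I(\omega;y\mid\tau)\le Cd$. Put $\hat\omega=-(\bar\alpha/c_0)N^{\gamma/2}\hat\bx$. The prior density is at most one, so its differential entropy is nonnegative. The Gaussian law has the largest entropy for a given second moment, which bounds the conditional entropy of $\omega$ given $(y,\tau)$. Therefore,
\[
Cd\ge I(\omega;y,\tau)\ge-\frac d2\log\Big(\frac{2\pi e}{d}\,\E\norm{\hat\omega-\omega}^2\Big),
\]
that is, $\E\norm{\hat\omega-\omega}^2\ge cd$. By strong convexity,
\[
\E[f_\omega(\hat\bx)-f_\omega(\bx_\omega)]\ge\frac\alpha2\,\E\norm{\hat\bx-\bx_\omega}^2=\frac{\alpha c_0^2}{2\bar\alpha^2}\,N^{-\gamma}\,\E\norm{\hat\omega-\omega}^2\ge c\,dN^{-\gamma}.
\]
The supremum over $\omega$ is at least this average, which completes the proof.
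\end{proof}

\begin{remark}
Noise with long memory gives the intermediate rates. Fix $\nu\in(0,1)$ and consider oblivious noises such that $|\E[\xi_t\xi_s]|\le\sigma^2(1+|t-s|)^{-\nu}$. Then Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $w(m)=m^\nu$ and constants depending also on $\nu$.

For the upper bound, take $p_v=1/M$. The mean of $M$ consecutive noises has second moment at most $C\sigma^2M^{-\nu}$, and the row signs make the contributions of different rows orthogonal. So \eqref{eq:err} has second moment at most $C\sigma^2/(nM^\nu)$.

For the lower bound, take $J=\lfloor\log_2m\rfloor$ and give the term of level $l$ in~\eqref{eq:multi} the variance $(1-2^{-\nu})2^{-\nu l}\sigma^2$. The covariance condition holds because $t$ and $s$ share a term of level $l$ only if $2^l\ge1+|t-s|$. The dyadic decomposition in Step~2 of Lemma~\ref{lem:gauss} now gives $\norm{\Sigma^{-1/2}D}_F^2\le C\sigma^{-2}2^{\nu J}(P+2^{-J}Q)$, which implies~\eqref{eq:energy}. The rest of both proofs is unchanged.
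\end{remark}

\end{document}
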